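# BARRIER METHODS WITH VARIABLE DIRECTIONS FOR CONVEX MULTICRITERIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

This note concerns the problem

$$\min_{v\in C} f(v),\qquad C=\{v\in\mathbb R^n \mid g(v)\le 0\}, \tag{1}$$

where the components of $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are convex and $C$ is nonempty and bounded. We assume neither differentiability nor a constraint qualification.

Inequalities between vectors, strict or not, hold in every component, and components carry upper indices. We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, $x_+$ for the positive part of $x$ and $|x|$ for the Euclidean norm.

**Definition 1.** We say that $w\in\mathbb R^p$ is a *barrier vector* if no $v\in C$ satisfies $f(v)<w$.

**Definition 2.** A point $u\in C$ is a *Slater solution* of (1) if $f(u)$ is a barrier vector.

Following Morrison [7], Ilioi [4] raises a barrier vector along a fixed direction $h>0$, solving one unconstrained penalty problem at each step. He proves that the limit points of the minimizers are Slater solutions [4, Theorems 3 and 6], without a rate. His second method is Newton's method for a convex function of one variable, whose residual is known to be $O(2^{-k})$. See Radzik [10], Lemaréchal, Nemirovskii and Nesterov [5] and, for inexact subproblems, Aravkin et al. [1]. Wang, Chen and Xia [12] determine the minimax rates in one variable when the slopes stay away from zero.

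These results concern iterates on a line. We allow a new nonnegative direction at every step, chosen by an adaptive rule or by a decision maker who has seen the earlier iterates. Newton steps along variable directions were studied by Levin and Ben-Israel [6] under conditions of Kantorovich type. We know of no earlier global geometric estimate for arbitrary nonnegative directions.

We prove the following.

- Suppose that the barrier vectors stay bounded, or that the penalty depends only on positive parts, as the Euclidean one does. Then, for every choice of directions, the optimal values of the subproblems are $O(2^{-k/p})$ and the limit points are Slater solutions (Theorem 4).
- The ratio $2^{-1/p}$ is the best possible for every $p$ (Theorem 6).
- For bounded barrier vectors, geometric convergence extends to inexact subproblems and to every closed convex pointed ordering cone with interior. When an error by a factor of two or more is tolerated, we find the asymptotic worst-case number of steps for each such cone, up to absolute constants (Theorems 8 and 9).

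**Definition 3.** Let $q=p+m$. By a *forcing function* we mean a convex, positively homogeneous function $P:\mathbb R^q\to[0,\infty)$ which vanishes exactly when $x\le0$.

This class contains the functions admitted for the second method of [4]. The Euclidean forcing function is $P(x)=|x_+|$. Every forcing function is nondecreasing, and

$$P(x)=\max_{\xi\in B}\langle\xi,x\rangle,\qquad B=\{\xi \mid \langle \xi,x\rangle\le P(x)\text{ for all }x\}\subset\mathbb R^q_+ .$$

We split vectors of $\mathbb R^q$ as $[y,z]$, with $y\in\mathbb R^p$, and put

$$x(v,w)=[f(v)-w,\,g(v)],\qquad J(v,w)=P(x(v,w)),\qquad L=P[\mathbf 1,0].$$

The function $J$ is convex in $v$ and nonincreasing in $w$.

**Algorithm 1.**

1. Start from a barrier vector $w_0$, with $k=0$.
2. Compute a minimizer $u_k$ of $J(\cdot,w_k)$, the value $J_k=J(u_k,w_k)$, and a multiplier $\xi_k=[c_k,d_k]\in B$ such that
$$\langle\xi_k,x(v,w_k)\rangle\ge J_k\quad\text{for all } v\in\mathbb R^n. \tag{2}$$
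3. Stop if $J_k=0$. Otherwise choose any $h_k\ge0$ with $\langle c_k,h_k\rangle>0$ and set
$$w_{k+1}=w_k+s_k,\qquad s_k=\frac{J_k}{\langle c_k,h_k\rangle}\,h_k. \tag{3}$$
4. Increase $k$ by one and return to step 2.

**Remark.** By (2), $\xi_k$ is a subgradient of $P$ at $x_k=x(u_k,w_k)$. If $P$ is differentiable there, then $\xi_k=P'(x_k)$. With constant $h_k$ we thus recover the second method of [4]. The next proof adapts the separation argument used there.

**Theorem 1.** *Step 2 can always be carried out, and $c_k\ne0$ when $J_k>0$, so every $h_k>0$ is permitted. All the $w_k$ are barrier vectors, and $u_k$ is a Slater solution if $J_k=0$. Moreover,*

$$J_k+\langle c_k,w_k-w_j\rangle\le J_j\qquad(0\le j\le k), \tag{4}$$

*and, when $J_k>0$,*

$$\langle c_k,f(v)-w_{k+1}\rangle\ge0\qquad(v\in C). \tag{5}$$

**Proof.** If a finite convex function has one nonempty bounded level set, then all its level sets are bounded [11, Corollary 8.7.1]. Given $w$, take $\bar v\in C$ and $\bar w$ with $\bar w\ge w$ and $\bar w\ge f(\bar v)$. The zeros of $J(\cdot,\bar w)$ form a nonempty subset of $C$, and $J(\cdot,w)\ge J(\cdot,\bar w)$. Hence $J(\cdot,w)$ has compact level sets for every $w$, and $u_k$ exists.

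The point $x_k$ minimizes $P$ on the convex set $\{x(v,w_k)\mid v\in\mathbb R^n\}+\mathbb R^q_+$. So some $\xi_k\in\partial P(x_k)$ satisfies $\langle\xi_k,x-x_k\rangle\ge0$ on this set. Homogeneity gives $\xi_k\in B$ and $\langle\xi_k,x_k\rangle=J_k$, which proves (2). Then (4) follows from

$$J_j\ge\langle\xi_k,x(u_j,w_j)\rangle=\langle\xi_k,x(u_j,w_k)\rangle+\langle c_k,w_k-w_j\rangle .$$

For $v\in C$, (2) gives $\langle c_k,f(v)-w_k\rangle\ge J_k$. If $J_k>0$, this yields $c_k\neq0$ and (5), so $w_{k+1}$ is a barrier vector. If $J_k=0$, then $u_k\in C$ and $f(u_k)\le w_k$, so $f(u_k)$ is a barrier vector. ∎

In one variable, the product of the value and the slope falls by a factor of at least four at each Newton step [5, 10]. We shall construct a quantity with the same property in several variables. For this we need an inequality for the function

$$F(t)=\frac1{1-t}\quad(0\le t\le\tfrac12),\qquad F(t)=4t\quad(t\ge\tfrac12).$$

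Clearly $F\ge1$, the ratio $F(t)/t$ is nonincreasing, and $F(t)\ge\exp t$ on $[0,1]$. Also

$$F(t)\le(1-t)^{-1},\qquad F(\tfrac32t)\le(1-t)^{-2}\qquad(0\le t<1). \tag{6}$$

The first inequality follows from $4t(1-t)\le1$. The second follows from $(1-t)^2\le1-\frac32t$ for $t\le\frac13$, and from $6t(1-t)^2\le\frac89$ for $\frac13\le t<1$.

**Theorem 2.** *If $t_i\ge0$ and $T_i\ge1$ for $1\le i\le r$, and $\sum_i T_it_i\ge\frac32$, then*

$$\max\Big\{1,\ \tfrac23\prod_iT_i\Big\}\prod_iF(t_i)\ge4 .$$

**Proof.** We first reduce to the case $\prod T_i=\frac32$. If the product is smaller, increase $T_1$. If it is larger, write $T_i=\lambda_iT_i'$ with $\lambda_i,T_i'\ge1$ and $\prod T_i'=\frac32$, and replace $(T_i,t_i)$ by $(T_i',\lambda_it_i)$. This preserves the hypothesis and does not increase the left side, since $F(\lambda_it_i)\le\lambda_iF(t_i)$.

Now $\sum(T_i-1)\le\prod T_i-1=\frac12$. Let $t_1$ be the largest of the $t_i$. If $t_1\ge1$, then $F(t_1)\ge4$ and we are done. Otherwise we use $\frac32\le\sum t_i+\frac12t_1$, that is, $\sum_{i\ge2}t_i\ge\frac32(1-t_1)$. It gives

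$$\prod_iF(t_i)\ge F(t_1)\exp\big(\tfrac32(1-t_1)\big).$$

For $t_1\le\frac12$ the right side is at least $\frac32\exp(1)>4$, because $\exp y\ge y\exp(1)$. On $[\frac12,1]$ its logarithm is concave in $t_1$ and is at least $\ln4$ at both ends. ∎

**Theorem 3.** *Let $N\ge1$ and $\delta_0\ge\dots\ge\delta_N>0$. Let $s_k,c_k\in\mathbb R^r_+$ for $0\le k<N$, and put $S_{jk}=s_j+\dots+s_{k-1}$, with $S_{kk}=0$. Suppose that $S_{0N}\le R\mathbf 1$ and that, for $0\le j\le k<N$,*

$$\langle c_k,\mathbf 1\rangle\le L,\qquad\langle c_k,s_k\rangle=\delta_k,\qquad\delta_k+\langle c_k,S_{jk}\rangle\le\delta_j. \tag{7}$$

*Then $\delta_N\le\sqrt{6LR\delta_0}\;2^{-N/r}$.*

**Proof.** For $0\le k\le N$ define the compact set

$$Q_k=\{(a,c)\in\mathbb R_+\times[0,L]^r \mid a+\langle c,S_{jk}\rangle\le\delta_j\text{ for }0\le j\le k\}.$$

On $Q_k$ we have $a\le\delta_k$. For $k<N$ we have $(\delta_k,c_k)\in Q_k$, and

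$$(a,c)\in Q_{k+1}\ \Longrightarrow\ (a+\langle c,s_k\rangle,\,c)\in Q_k. \tag{8}$$

A *configuration at stage $k$* consists of a partition of $\{1,\dots,r\}$ into nonempty blocks $G$ and a point $(a_G,c_G)\in Q_k$ for each block. Its value is

$$\prod_G\Big(\tfrac23\prod_{i\in G}a_Gc_G^i\Big).$$

Let $\Pi_k$ be the greatest value at stage $k$. Since $\delta_0=\langle c_0,s_0\rangle\le LR$, the points $(\delta_k/2,\ \delta_ke_i/(2R))$ lie in $Q_k$. Using them on the blocks $\{i\}$ gives the first of the bounds

$$\Pi_k\ge\Big(\frac{\delta_k^2}{6R}\Big)^r,\qquad\Pi_0\le(L\delta_0)^r,$$

and the second is immediate. It therefore suffices to prove $\Pi_k\ge4\Pi_{k+1}$ for $k<N$.

Take a configuration $(a_G,c_G)$ of value $\Pi_{k+1}$ at stage $k+1$. All its factors are positive. For $i\in G$ put

$$b_G=a_G+\langle c_G,s_k\rangle,\qquad\sigma_i=\frac{c_G^is_k^i}{\delta_k},\qquad t_i=\begin{cases}\sigma_i&\text{if }G=\{i\},\\[2pt] \frac32\sigma_i&\text{otherwise.}\end{cases}$$

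By (8), the points $(b_G,c_G)$ form a configuration at stage $k$. Call its value $V$. Since $b_G\le\delta_k$,

$$0<\frac{a_G}{b_G}\le1-\sum_{i\in G}\sigma_i\le\prod_{i\in G}(1-\sigma_i).$$

Apply the first inequality of (6) to the blocks with one element, and the second to the other blocks. In both cases $(b_G/a_G)^{\#G}\ge\prod_{i\in G}F(t_i)$. Therefore

$$V\ge\Pi_{k+1}\prod_iF(t_i). \tag{9}$$

We next build a second configuration at stage $k$. The numbers $\pi_i=c_k^is_k^i/\delta_k$ have sum $1$. Let $I=\{i\mid t_i<\frac32\pi_i\}$. For $i\in I$ we have $s_k^i>0$, hence $t_i>0$. Put $T_i=3\pi_i/(2t_i)$ for $i\in I$ and $T_i=1$ otherwise. Then $T_i\ge1$ and $\sum T_it_i\ge\frac32$.

If $I\ne\emptyset$, modify the configuration $(b_G,c_G)$ as follows. Remove the elements of $I$ from their blocks, discard the blocks which become empty, and add the block $I$ with the point $(\delta_k,c_k)$.

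For $i\in I\cap G$, the factor $b_Gc_G^i$ is replaced by $\delta_kc_k^i$, so it is multiplied by at least $\pi_i/\sigma_i$. If $G=\{i\}$, the disappearance of $G$ gives a further factor $\frac32$. In both cases the index $i$ contributes a factor of at least $T_i$. The disappearance of a larger block only increases the value, and the new block costs a factor $\frac23$.

Thus, whether or not $I$ is empty,

$$\Pi_k\ge V\max\Big\{1,\ \tfrac23\prod_iT_i\Big\}.$$

By (9) and Theorem 2, $\Pi_k\ge4\Pi_{k+1}$. ∎

We can now prove the main result.

**Theorem 4.** *The following statements hold for every choice of directions in Algorithm 1.*

*a) If $k\ge1$ and $w_k\le w_0+R\mathbf 1$, then*

$$J_k\le\sqrt{6LRJ_0}\;2^{-k/p}. \tag{10}$$

*b) If $P(x)=P(x_+)$ for all $x$, there is a number $R$, depending only on $f,g,P,w_0$, such that*

$$J_k\le2\sqrt{6LRJ_0}\;2^{-k/p} \tag{11}$$

*for all $k$, even if $(w_k)$ is unbounded.*

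*c) Suppose that the algorithm does not stop, and that either $(w_k)$ is bounded or $P(x)=P(x_+)$ for all $x$. Then $(u_k)$ is bounded and each of its limit points $u$ is a Slater solution. In the first case $(w_k)$ converges to a barrier vector $w$, and $f(u)\le w$.*

**Proof.** a) We may assume $J_k>0$. By (4) the values $J_j$ are nonincreasing. Since $\xi_j\in B$, we have $\langle c_j,\mathbf 1\rangle\le L$. By (3) and (4), Theorem 3 applies with $\delta_j=J_j$ and $r=p$.

b) The convex function $P[0,g(\cdot)]$ vanishes exactly on $C$, so the set $M=\{v\mid P[0,g(v)]\le J_0\}$ is compact. It contains every $u_k$, since $P[0,g(u_k)]\le P((x_k)_+)=J_k$. Choose $R\ge J_0/L$ such that $f\le\bar w:=w_0+R\mathbf 1$ on $M$.

If $w_k^i>\bar w^i$, then $x_k^i<0$, and for small $t>0$

$$J_k=P(x_k+te_i)\ge\langle\xi_k,x_k+te_i\rangle\ge J_k+tc_k^i .$$

Hence $c_k^i=0$.

Delete the indices $k$ for which $w_k^i\le\bar w^i<w_{k+1}^i$ holds for some $i$. There are at most $p$ of them. In each remaining step $s_k$, replace by zero the components for which $w_k^i>\bar w^i$. This does not change $\langle c_k,s_k\rangle$, and the modified steps have sum at most $R\mathbf 1$. The inequalities in (7) persist, since we have only removed nonnegative terms.

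For $N>p$ with $J_N>0$, apply Theorem 3 to the remaining indices below $N$, with $J_N$ as the last value. There are at least $N-p$ such indices, so (11) follows for $k=N$. For $k\le p$ it follows from $J_k\le J_0\le\sqrt{LRJ_0}$.

c) In both cases $J_k\to0$. If $(w_k)$ is bounded, it increases to some $w$. This is a barrier vector, because $f(v)<w$ implies $f(v)<w_k$ for large $k$. Since $J(u_k,w)\le J_k$ and $J(\cdot,w)$ has compact level sets, $(u_k)$ is bounded and its limit points satisfy $J(u,w)=0$. So $u\in C$ and $f(u)\le w$, and $u$ is a Slater solution.

In the second case $u_k\in M$. From $x^i_+P(e_i)\le P(x)$ we get $(x_k)_+\to0$, so each limit point $u$ lies in $C$. If some $v\in C$ had $f(v)<f(u)$, then $f(v)<f(u_k)-(f(u_k)-w_k)_+\le w_k$ for some $k$. This contradicts Theorem 1. ∎

**Remark.** The estimates concern the residual $J_k$, not the distance from $u_k$ to a solution. For the Euclidean forcing function the residual gives a stopping test: $g(u_k)\le J_k\mathbf 1$, and no $v\in C$ satisfies $f(v)<f(u_k)-J_k\mathbf 1$.

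A constant direction $h>0$ keeps $(w_k)$ bounded, since $w_0+th$ is not a barrier vector for large $t$. So Theorem 4 contains Theorem 6 of [4].

Suppose that $(w_k)$ is bounded and every $h_k$ is a nonnegative combination of $r$ fixed nonzero vectors $b_i\ge0$. Applying Theorem 3 to the coefficients of the steps and to the vectors $(\langle c_k,b_i\rangle)_i$ gives $J_k=O(2^{-k/r})$. The case $r=1$ is the known estimate on a line.

Changing the direction can improve the solution obtained. Put

$$\rho=\min_{v\in C}|(f(v)-w_0)_+|,$$

the least amount by which an admissible point misses the levels $w_0$.

**Theorem 5.** *With $h_k=c_k$, estimate (10) holds with $R=2\rho$ for all $k\ge 1$. The final point, or any limit point, $u$ of $(u_k)$ is a Slater solution with $|(f(u)-w_0)_+|\le2\rho$.*

**Proof.** The vector $w_{k+1}$ is the projection of $w_k$ on the half-space $\{y\mid\langle c_k,y-w_{k+1}\rangle\ge0\}$. By (5), this half-space contains $U=f(C)+\mathbb R^p_+$. So $|w_k-y|$ is nonincreasing for each $y\in U$. Taking the point of $U$ nearest to $w_0$, we get $|w_k-w_0|\le2\rho$. Theorems 1 and 4 now apply, and $(f(u)-w_0)_+\le w-w_0$, where $w$ is the final or limiting barrier vector. ∎

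**Remark.** No direction $h>0$ fixed in advance guarantees a factor smaller than $\sqrt p$ in place of $2$. Scale $h$ so that its least component is $h^i=1$, and take $w_0=0$, $C=[0,1]$ and $f(v)=(1-v)h+v(1+\varepsilon)e_i$. A barrier vector $th$ has $t\le1$, so $f(u)\le th$ forces $u=0$. Then $|f(u)|\ge\sqrt p$, while $\rho\le1+\varepsilon$.

The rule $h_k=c_k$ is Polyak's step [9] for the function $\min_vJ(v,\cdot)$, and the projection argument above is the classical one. For the Euclidean $P$ it is also a circumcentered-reflection step. Arefidamghani et al. [2] prove linear convergence of that method under an error bound, and for certain families without one. Theorem 5 uses monotonicity in $w$ and needs no error bound.

**Theorem 6.** *Let $p\ge1$ and $0<\theta<2^{-1/p}$. There is a problem (1), with $n=p$, $m=2$ and $f\ge0$, on which Algorithm 1 with $P(x)=|x_+|$, $w_0=0$ and $h_k=c_k$ gives $J_k=J_0\theta^k>0$ for all $k$.*

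**Proof.** Write $\theta=\beta\gamma$ with $0<\beta<1$ and $0<\gamma<2^{-1/p}$. Put $\tau=\max\{\theta,2\gamma^p\}<1$, $\eta=\sqrt{1-\tau}$ and $i(k)=1+(k\bmod p)$. Define

$$s_k=\beta^ke_{i(k)},\qquad c_k=\eta\gamma^ke_{i(k)},\qquad\delta_k=\eta\theta^k,\qquad\zeta_k=\sqrt{1-|c_k|^2}\ge\sqrt\tau,$$

$$w_k=\sum_{j<k}s_j,\qquad\ell_k(v)=\langle c_k,w_{k+1}-v\rangle .$$

Then $\ell_j(w_j)=\delta_j$. We claim that

$$\ell_k(w_j)\le\tau\delta_j\qquad(k\ne j). \tag{12}$$

For $k<j$ the left side is nonpositive. For $k>j$, let $l=\lfloor(k-j)/p\rfloor$ and $j'=k-lp\ge j$. Then

$$\ell_k(w_j)=\eta\gamma^k(\beta^{j'}+\beta^{j'+p}+\dots+\beta^k)\le(l+1)\gamma^{lp}\delta_{j'}\le(2\gamma^p)^l\delta_{j'}.$$

This proves (12) if $l\ge1$. If $l=0$, then $\delta_{j'}=\delta_k\le\theta\delta_j$, and (12) holds again.

Take

$$f(v)=v_+,\qquad g^1(v)=\sup_k\frac{\ell_k(v)}{\zeta_k},\qquad g^2(v)=\max_i|v^i|-1-\frac1{1-\beta}.$$

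These functions are finite and convex. The set $C$ is bounded and contains $\lim w_k$, and $0$ is a barrier vector.

The vector $\xi_j=[c_j,\zeta_j,0]$ is nonnegative and has norm one, so it belongs to $B$. For all $v$,

$$J(v,w_j)\ge\langle\xi_j,x(v,w_j)\rangle\ge\langle c_j,v-w_j\rangle+\ell_j(v)=\delta_j .$$

At $u_j=w_j+\delta_jc_j$ we have $g^2(u_j)\le0$ and $\ell_j(u_j)=\delta_j\zeta_j^2$. For $k\ne j$, (12) gives $\ell_k(u_j)\le\tau\delta_j\le\delta_j\zeta_j\zeta_k$. Hence $g^1(u_j)=\delta_j\zeta_j$ and $x(u_j,w_j)_+=\delta_j\xi_j$.

So the minimum of $J(\cdot,w_j)$ is $\delta_j$. The multiplier $\xi_j$ is the only one, because $P$ is differentiable at $x(u_j,w_j)$. The step (3) is $\delta_jc_j/|c_j|^2=s_j$, and the theorem follows by induction. ∎

In practice step 2 is solved only approximately. We treat this case now, for a general order.

Let $K\subset\mathbb R^p$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual cone. From here on $\mathbf 1$ denotes a fixed interior point of $K$. We write $y\preceq y'$ for $y'-y\in K$, and in Definition 1 we read $f(v)<w$ as $w-f(v)\in\operatorname{int}K$. We assume that $\langle c,f\rangle$ is convex for each $c\in K^*$ and that $P$ vanishes exactly on $-(K\times\mathbb R^m_+)$. Then $B\subset K^*\times\mathbb R^m_+$.

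The accuracy test below is the vector form of the one in [1], where the range $\alpha>\frac12$ is treated on a line.

**Algorithm 2.**

1. Start from a barrier vector $w_0$, with $0<\alpha\le1$ and $k=0$.
2. Compute a point $u_k$, the value $J_k=J(u_k,w_k)$, a vector $\xi_k=[c_k,d_k]\in B$ and a number $a_k$ such that
$$\alpha J_k\le a_k\le\langle\xi_k,x(v,w_k)\rangle\quad\text{for all }v\in\mathbb R^n. \tag{13}$$
3. Stop if $J_k=0$. Otherwise choose any $h_k\in K$ with $\langle c_k,h_k\rangle>0$ and set $w_{k+1}=w_k+a_kh_k/\langle c_k,h_k\rangle$.
4. Increase $k$ by one and return to step 2.

Put $D_k=\min_vJ(v,w_k)$. This sequence is nonincreasing, and $\alpha D_k\le\alpha J_k\le a_k\le D_k$. The proof of Theorem 1 shows again that the steps can be carried out and that the $w_k$ are barrier vectors. Using (13) at a minimizer of $J(\cdot,w_j)$, we obtain

$$\langle c_k,w_{k+1}-w_j\rangle=a_k+\langle c_k,w_k-w_j\rangle\le D_j\qquad(j\le k). \tag{14}$$

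**Definition 4.** Let $\kappa=\kappa(K)$ be the least number such that

$$\prod_{k=0}^{l-1}\frac{\langle c_k,z_{k+1}\rangle}{\langle c_k,z_k\rangle}\le\lambda^{\kappa} \tag{15}$$

for all chains $z_0\preceq z_1\preceq\dots\preceq z_l\preceq\lambda z_0$ in $\operatorname{int}K$ and all nonzero $c_k\in K^*$.

Thus $\kappa$ measures the length of increasing chains in the Funk metric of $K$. It can be bounded by two standard tools: the characteristic function of a cone (see [3]) and the self-concordant barriers of [8].

**Theorem 7.** *We have $1\le\kappa\le p$, and $\kappa(\mathbb R^p_+)=p$. If $K$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu$, then $\kappa\le\nu$.*

**Proof.** The chain $z_0\preceq\lambda z_0$ gives $\kappa\ge1$. In $\mathbb R^p_+$, multiplying the coordinates by $\lambda$ one at a time gives $\kappa\ge p$.

Suppose that $\varphi>0$ is nonincreasing on $\operatorname{int}K$ and homogeneous of degree $-\nu$, and that $\langle c,z\rangle\varphi(z)$ is nonincreasing for each $c\in K^*$. Then the $k$-th factor in (15) is at most $\varphi(z_k)/\varphi(z_{k+1})$, so the product is at most $\lambda^\nu$.

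The function $\varphi(z)=\int_{K^*}\exp(-\langle y,z\rangle)\,dy$ has these properties with $\nu=p$. To see the last one, note that for $t>0$ the expression

$$\big(1-\exp(-t\langle c,z\rangle)\big)\varphi(z)=\int_{K^*\setminus(K^*+tc)}\exp(-\langle y,z\rangle)\,dy$$

is nonincreasing in $z$. Divide by $t$ and let $t\to0$.

For a barrier $\Phi$ as in the statement, put $\|s\|_z^2=\langle\Phi''(z)s,s\rangle$. We use three facts from [8, Chapter 2]:

- $\Phi(\lambda z)=\Phi(z)-\nu\ln\lambda$;
- $z-s\in K$ whenever $\|s\|_z\le1$;
- $\|s\|_z\le-\langle\Phi'(z),s\rangle$ for $s\in K$.

They give $\langle c,s\rangle/\langle c,z\rangle\le\|s\|_z\le-\langle\Phi'(z),s\rangle$ for $s\in K$ and nonzero $c\in K^*$. So $\varphi=\exp\Phi$ has the required properties. ∎

In particular, $\kappa\le2$ for circular cones of any dimension, and $\kappa\le r$ for the cone of positive semidefinite $r\times r$ matrices.

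**Theorem 8.** *If Algorithm 2 makes $N\ge1$ steps, with $w_N\preceq w_0+R\mathbf 1$ and $D_{N-1}\ge\varepsilon>0$, then*

$$N\le\frac{2\kappa}{\alpha}\ln\Big(1+\frac{LRD_0}{\varepsilon^2}\Big).$$

*If it does not stop and $(w_k)$ is bounded, then $J_k\to0$ geometrically, $(w_k)$ converges to a barrier vector, and the limit points of the bounded sequence $(u_k)$ are Slater solutions.*

**Proof.** Put $z_0=\mathbf 1/(LD_0)$ and $z_{k+1}=z_k+(w_{k+1}-w_k)/D_k^2$ for $k<N$. Summation by parts gives

$$z_{k+1}=z_0+D_0^{-2}(w_{k+1}-w_0)+\sum_{j=1}^k(D_j^{-2}-D_{j-1}^{-2})(w_{k+1}-w_j).$$

We have $\langle c_k,\mathbf 1\rangle\le L$ and $(D_j^{-2}-D_{j-1}^{-2})D_j\le2(D_j^{-1}-D_{j-1}^{-1})$. Together with (14), these give $\langle c_k,z_{k+1}\rangle\le2/D_k$. On the other hand, $\langle c_k,z_{k+1}-z_k\rangle=a_k/D_k^2\ge\alpha/D_k$. Hence

$$\frac{\langle c_k,z_{k+1}\rangle}{\langle c_k,z_k\rangle}\ge\frac1{1-\alpha/2}\ge\exp(\alpha/2).$$

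Since $z_N\preceq(1+LRD_0/\varepsilon^2)z_0$, the bound follows from (15).

If $(w_k)$ is bounded, the bound shows that $J_k\le D_k/\alpha$ tends to zero geometrically. A bounded sequence increasing for $\preceq$ converges, because $K$ is closed and pointed. The remaining claims follow as in Theorem 4 c). ∎

**Theorem 9.** *For every cone $K$ as above, one can choose $\mathbf 1$ and a forcing function with $L=1$ so that the following holds. For each $0<\alpha<1$ and all sufficiently small $\varepsilon>0$, there are a problem (1) and a run of Algorithm 2 with $w_N\preceq w_0+\mathbf 1$, $D_0\le1$, $D_{N-1}\ge\varepsilon$ and*

$$N\ge\frac{(1-\alpha)\kappa}{17\,\alpha}\ln\frac1\varepsilon .$$

**Proof.** Choose a chain for which the product in (15) exceeds $\lambda^{\kappa/2}$. Necessarily $\lambda>1$. After adding a link we may assume $z_l=\lambda z_0$. Take $\mathbf 1=z_0$, $m=2$ and

$$P[y,z]=\min\{t\ge0\mid y\preceq t\mathbf 1\}+z^1_++z^2_+ .$$

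Put $\eta=1/\alpha-1$. Let $M_k$ be the $k$-th factor in (15), and let $\mu_k=1-1/M_k$. Subdividing a link, with the same $c_k$ on all its pieces, does not change the product. So we may assume that $M_k\le2$ and $\eta\mu_k\le2$ for all $k$. Then $\mu_k\ge\frac12\ln M_k$. Let $\mu_*$ be the least positive $\mu_k$; it does not depend on $\varepsilon$.

Let $T$ be the largest integer with $\varepsilon\lambda^T\le\mu_*$. Join $T$ copies of the chain, multiplied by $1,\lambda,\dots,\lambda^{T-1}$. The resulting chain runs from $\mathbf 1$ to $\lambda^T\mathbf 1$, and

$$\sum_k\mu_k\ge\tfrac14\kappa T\ln\lambda .$$

Normalize the $c_k$ by $\langle c_k,z_{k+1}\rangle=1$, so that $\langle c_k,\mathbf 1\rangle\le1$. When $\mu_k>0$, put $y_k=(z_{k+1}-z_k)/\mu_k$. Then $\langle c_k,y_k\rangle=1$ and $\varepsilon\sum y_k\preceq\mathbf 1$.

We use the probabilistic method of selection and deletion. Select each index $k$ independently, with probability $\eta\mu_k/2$. Let $X_k$ be the sum of $\langle c_k,y_j\rangle$ over the selected $j<k$. Its expectation is at most $\frac\eta2\langle c_k,z_k\rangle\le\frac\eta2$. So $X_k\le\eta$ with probability at least $\frac12$, independently of whether $k$ is selected. Keep the selected indices with $X_k\le\eta$. For some outcome their number is

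$$N\ge\frac\eta4\sum_k\mu_k\ge\frac{\eta\kappa}{16}\,T\ln\lambda .$$

Since $T\ln\lambda=\ln(1/\varepsilon)+O(1)$, this gives the stated bound for small $\varepsilon$.

Renumber the kept indices $0,\dots,N-1$ in their order, and define

$$w_k=\varepsilon\sum_{j<k}y_j,\qquad f(v)=v,$$

$$g^1(v)=\max_{k<N}\langle c_k,w_{k+1}-v\rangle,\qquad g^2(v)=|v|-\max_{k\le N}|w_k| .$$

The set $C$ is bounded and contains $w_N$. On $C$ we have $\langle c_0,v\rangle\ge\varepsilon$, so $w_0=0$ is a barrier vector.

At step $k<N$ take $u_k=w_k$, $\xi_k=[c_k,1,0]\in B$, $a_k=\varepsilon$ and $h_k=y_k$. For every $j<N$,

$$\langle c_j,w_{j+1}-w_k\rangle\le\langle c_j,w_{j+1}\rangle\le(1+\eta)\varepsilon,$$

so $J_k\le\varepsilon/\alpha$. For all $v$,

$$\langle\xi_k,x(v,w_k)\rangle\ge\langle c_k,v-w_k\rangle+\langle c_k,w_{k+1}-v\rangle=\varepsilon .$$

Thus (13) holds, the step leads to $w_{k+1}$, and $\varepsilon\le D_k\le\varepsilon/\alpha\le1$. ∎

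**Remark.** Consider the runs with $L,R,D_0\le1$ and a fixed $\alpha\le\frac12$. By Theorems 8 and 9, as $\varepsilon\to0$ the greatest possible number of steps with $D_k\ge\varepsilon$ is of order $\kappa(K)\,\alpha^{-1}\ln(1/\varepsilon)$, with constants independent of the cone and of the dimensions. For exact subproblems and a general cone we have only the upper bound. The exact ratio $2^{-1/p}$ of Theorems 4 and 6 is proved for the componentwise order.
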